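# Noise and Translation Multiply: The $L_1$ Distortion of Point Pattern Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cho and Mount embedded $n$-point sets under translation into $L_1$ with distortion $O(\log^2 n)$. Their distance allows outliers but requires matched points to coincide, and they asked how to handle noise and rotation. We study the distance in which a matched point pays its displacement and an outlier pays a penalty $\lambda$. Noise alone, or translation alone, costs distortion $O(\log n)$. We show that together they can cost more.

For point sets in the plane and $\lambda=n$, every embedding has distortion $\Omega(\log^{3/2}n)$. The same bound holds for the planar earth mover's distance under rigid motions. On grids of dimension $O(\log n)$ with the $\ell_1$ metric and a suitable $\lambda$, the bound rises to $\Omega(\log^2n/\log\log n)$, and to $\Omega(\log^2n)$ when translations wrap around.

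We also give an embedding of distortion $O(\log^2 n)$ for translations in every dimension, so the last bound is tight. It extends to rigid motions in fixed dimension when $\lambda$ and the integer coordinates are polynomially bounded. In the plane, the exact exponent between $3/2$ and $2$ remains open.

**Keywords:** Point pattern matching, earth mover's distance, embedding, lower bounds, similarity search.

## 1. INTRODUCTION

A standard way to search a database of geometric patterns is to replace each pattern by a vector whose $L_1$ distances reflect pattern distances. Such a map has to cope with three things: an unknown transformation, missing or spurious points, and errors in the coordinates.

Cho and Mount [8] dealt with the first two. They embedded the size of the symmetric difference, minimized over translations, with distortion $O(\log^2n)$, and they left noise and larger groups as open problems. Noise without a transformation is modeled by the earth mover's distance (EMD). For $n$ points in the plane its distortion is $O(\log n)$ [4, 6, 13]. Gartland and Ostrovskii [10], improving on Naor and Schechtman [17], showed that this is tight. We ask whether the costs of noise and of invariance add or multiply.

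Let $[u]=\{0,\dots,u-1\}$, and let $|p-q|$ be the $\ell_1$ distance. For finite sets $P,Q$ and a penalty $\lambda\ge 1/2$, define

$$W_\lambda(P,Q)=\min_{\mathcal M}\Big(\sum_{(p,q)\in \mathcal M}|p-q|+\lambda\big(|P|+|Q|-2|\mathcal M|\big)\Big),$$

where $\mathcal M$ ranges over partial matchings (see, e.g., [19]). For sets in $\mathbb Z^d$, our distance is

$$D_\lambda(P,Q)=\min_{t\in\mathbb Z^d}W_\lambda(P+t,Q).$$

The distance of Cho and Mount is $2D_{1/2}$. We also consider two variants.

- In the *cyclic* variant, points and translations lie in $(\mathbb Z/u\mathbb Z)^d$, and distances wrap around.
- The distance $D^{\rm rig}_\lambda$ uses Euclidean lengths and minimizes over all isometries of $\mathbb R^d$. On sets of equal size, $D^{\rm rig}_\infty$ is the EMD under rigid motions [9].

An embedding $\Psi$ of a distance $D$ into $L_1$ has *distortion* $\Delta$ if $D(P,Q)\le\|\Psi P-\Psi Q\|_1\le\Delta D(P,Q)$ for all $P,Q$. Throughout, $n$ is sufficiently large and $\log$ is to base 2. Our main result rules out logarithmic distortion already in the plane.

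**Theorem 1.**

*(i) If $\log^{16}n\le\lambda\le n$, then every embedding into $L_1$ of $D_\lambda$, on subsets of $[n^2]^2$ with at most $n$ points, has distortion $\Omega(\log n\sqrt{\log\lambda})$. For $\lambda=n$ this is $\Omega(\log^{3/2}n)$.*

*(ii) If $n\le\lambda\le\infty$, then there is a family of subsets of $[n^2]^2$, all of the same size at most $n$, on which $D^{\rm rig}_\lambda$ requires distortion $\Omega(\log^{3/2}n)$.*

In higher dimensions two full logarithms appear.

**Theorem 2.** *For suitable $d=O(\log n)$ and $\lambda=O(\log n)$, every embedding into $L_1$ of $D_\lambda$ on sets of at most $n$ points has distortion*

*(i) $\Omega(\log^2n)$ in the cyclic variant with $u=2$, and*

*(ii) $\Omega(\log^2n/\log\log n)$ on subsets of $[u]^d\subset\mathbb Z^d$, for some $u=\log^{O(1)}n$.*

Nothing worse can happen.

**Theorem 3.**

*(i) For all $d$, $u$ and finite $\lambda$, the distance $D_\lambda$ on subsets of $[u]^d$ with at most $n$ points embeds into $L_1$ with distortion $O(\log^2n)$. So does its cyclic variant. The implied constant is absolute.*

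*(ii) If $d$ is fixed and $u,\lambda\le n^{O(1)}$, then $D^{\rm rig}_\lambda$ on these sets embeds with distortion $O(\log^2n)$.*

Algorithms that compare two given sets under distances of this kind are studied in [1, 5, 9]. We know of no earlier polylogarithmic embedding that handles noise, outliers and translation together. The closest lower bounds are logarithmic: that of [10], and those of Khot and Naor [15] for cyclic shifts of strings and for EMD on the cube. Sketches for cyclic shifts appear in [12]. For high-dimensional EMD without translation, Andoni, Indyk and Krauthgamer [3] gave an $O(\log^2n)$ approximation, and data-dependent methods achieve $\tilde O(\log n)$ [7, 14].

We now outline the proofs. The planar instance consists of about $\log n$ independent patches of Gaussian white noise, each carrying a phase. The patches are repeated so that a translation advances all phases together, at different frequencies. The frequencies are chosen so that an invariant function that detects the phases must be sensitive to many of them, or very sensitive to a few. The Sobolev inequality limits its sensitivity to each patch to $1/\sqrt{\log \lambda}$ of the patch's transportation cost. These two losses multiply.

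The use of codes comes from Khot and Naor [15], and the use of the Sobolev inequality from Naor and Schechtman [17], following Kislyakov. The proofs in [10, 17] reduce to linear embeddings. That reduction is unavailable for our distance, so we work with Hermite expansions instead. Theorem 2 replaces the white noise by a second code. Theorem 3 applies one sampling lemma twice, first to points and then to alignments.

## 2. PRELIMINARIES

All families of point sets below are finite, so embeddings may be taken to be finite-dimensional. Every $\ell_1$ distance is a squared Hilbert distance: apply $x\mapsto 1_{(-\infty,x]}-1_{(-\infty,0]}$ to each coordinate. By Hoeffding's inequality,

$$\text{a Hamming ball of radius $k/8$ has measure at most } e^{-9k/32}\text{ in }\{0,1\}^k. \tag{1}$$

For finite $\lambda$, add a symbol $*$ to the ground space, and define the metric $\bar\rho(p,q)=\min(|p-q|,2\lambda)$, $\bar\rho(p,*)=\lambda$. Let $\mu_P$ be the probability measure with mass $1/n$ at each point of $P$ and the rest at $*$.

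**Lemma 2.1.** *$W_\lambda(P,Q)/n$ is the least $\bar\rho$-cost of a coupling of $\mu_P$ and $\mu_Q$, and some optimal coupling has masses that are multiples of $1/n$. In particular, $W_\lambda$ is a metric. If $f$ is 1-Lipschitz and $|f|\le\lambda$, then $W_\lambda(P,Q)\ge\sum_Pf-\sum_Qf$.*

Proof. By Birkhoff's theorem, some optimal coupling is a perfect matching between the sets padded with copies of $*$. Dropping the pairs that involve $*$ or are longer than $2\lambda$ gives a partial matching of the same cost. Conversely, completing a partial matching costs at most $\lambda$ per unmatched point. The last claim follows term by term. □

The next two lemmas concern the square $[0,m]^2$, where $m=2^K$. Let $S$ be the set of centers of its unit cells, which we call *sites*. The *moves* are the following vectors in $\mathbb R^S$:

- one vector $e_z-e_{z'}$ for each pair of adjacent sites (the *pair moves*);
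- the vector $e_z$ for each site $z$ in the bottom row or left column.

There are at most $2m^2$ pair moves and at most $2m$ others. At most five moves involve any one site. We need the discrete Sobolev inequality.

**Lemma 2.2.** *For every $f\in\mathbb R^S$, we have $\|f\|_2\le\sum_{v}|\langle f,v\rangle|$, where $v$ ranges over the moves.*

Proof. By telescoping from the left edge, $|f(z)|$ is at most the sum of $|\langle f,v\rangle|$ over the moves along the row of $z$, including the move at its leftmost site. The same holds for its column. Multiply these two bounds and sum over $z$. □

Let $\|x\|_*=\sup_f\sum_{z\in S}x(z)f(z)$, where $f$ ranges over Euclidean 1-Lipschitz functions on the plane that vanish outside the open square. Such functions satisfy $|f|\le m/2$, so

$$\|x\|_*\le \tfrac m2\|x\|_1\le\tfrac{m^2}2\|x\|_2. \tag{2}$$

The following is a Gaussian form of the lower bound of Ajtai, Komlós and Tusnády [2]. We prove it by their stopping method.

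**Lemma 2.3.** *If $g$ is a standard Gaussian vector in $\mathbb R^S$, then $\|g\|_*$ has mean at least $c_0m^2\sqrt K$ and standard deviation at most $m^2/2$. Here $c_0>0$ is an absolute constant.*

Proof. The second claim follows from (2) and the Gaussian Poincaré inequality.

For the first, fix a smooth function $\varphi$ that is positive on $(0,\frac12)\times(0,1)$ and zero elsewhere. For a dyadic square $Q$ with side $r\in\{2,4,\dots,m\}$ and lower left corner $z_Q$, put $\varphi_Q(z)=r\varphi((z-z_Q)/r)$. For some constant $A$ we have $|\nabla\varphi_Q|\le A$ and $\|\nabla^2\varphi_Q\|\le A/r$.

Let $h_Q\in\mathbb R^S$ equal $1/r$ on the left half of $Q$, $-1/r$ on its right half, and zero elsewhere. Then $\langle\varphi_Q,h_Q\rangle=\Omega(r^2)$. The $h_Q$ are orthonormal, so the signs $\varepsilon_Q=\operatorname{sign}\langle h_Q,g\rangle$ are independent.

Let $\Sigma_Q=\sum_{Q'\supsetneq Q}\varepsilon_{Q'}\nabla\varphi_{Q'}$. By the bound on second derivatives, $\Sigma_Q$ varies by at most $2A$ over $Q$. Call $Q$ *active* if, for every $Q'\supseteq Q$, we have $|\Sigma_{Q'}|\le4A\sqrt K$ at the center of $Q'$. Set

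$$f=\sum_{Q\text{ active}}\varepsilon_Q\varphi_Q .$$

If $Q$ is the smallest active square containing $z$, then $\nabla f(z)=\Sigma_Q(z)+\varepsilon_Q\nabla\varphi_Q(z)$. Hence $f$ is $7A\sqrt K$-Lipschitz.

Fix $Q$ and $z\in Q$. By Kolmogorov's inequality, with probability at least $3/4$ we have $|\Sigma_{Q'}(z)|\le2A\sqrt K$ for all $Q'\supseteq Q$. In that case $Q$ is active. Whether $Q$ is active depends only on the component of $g$ orthogonal to $h_Q$. Therefore

$$\mathrm E\big[1_{Q\text{ active}}\,\varepsilon_Q\langle\varphi_Q,g\rangle\big]=\Pr[Q\text{ active}]\;\mathrm E|\langle h_Q,g\rangle|\;\langle\varphi_Q,h_Q\rangle=\Omega(r^2).$$

Summing over $Q$ gives $\mathrm E\langle f,g\rangle=\Omega(Km^2)$. Divide by $7A\sqrt K$. □

Finally we need two kinds of codes. Both come from the Gilbert–Varshamov argument, and in both $\gamma>0$ is a sufficiently small absolute constant.

**Lemma 2.4.** *For large $L$ there are a prime $M\le3e^{L/100}$ and a vector $\xi\in[M]^L$ such that every nonzero $a\in\mathbb Z^L$ with $\langle a,\xi\rangle\equiv0\pmod M$ satisfies $\sum_\ell|a_\ell|^{1/4}\ge\gamma L$.*

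Proof. Take a prime $M$ with $e^{L/100}<M\le 3e^{L/100}$. Choose $\beta\ge1$ with $\sum_{k\in\mathbb Z}e^{-\beta|k|^{1/4}}\le e^{1/200}$, and let $\gamma\le1/(200\beta)$. The number of vectors $a$ with $\sum|a_\ell|^{1/4}<\gamma L$ is at most $e^{\beta\gamma L}e^{L/200}<M$. Their entries have absolute value at most $L^4<M$. So each nonzero one is orthogonal modulo $M$ to a random $\xi$ with probability $1/M$. Apply the union bound. □

**Lemma 2.5.** *For large $k$ there is a subspace $C\subset\mathbb F_2^k$ of dimension at most $k/4$ such that all nonzero vectors of $C^\perp$ have weight at least $\gamma k$. A $1-o(1)$ fraction of $\mathbb F_2^k$ lies at distance at least $k/8$ from $C\cup(C+\mathbf 1)$.*

Proof. Let $C$ be spanned by $\lfloor k/4\rfloor$ random vectors. A fixed nonzero vector lies in $C^\perp$ with probability $2^{-\lfloor k/4\rfloor}$, so the union bound gives the first claim. The second follows from (1), since $2^{1+k/4}e^{-9k/32}=o(1)$. □

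## 3. THE LOWER BOUND IN THE PLANE

In this section we prove both parts of Theorem 1. Let $\lambda_0=\lambda$ in part (i) and $\lambda_0=n$ in part (ii). Let $m=2^K$ be the largest power of two not exceeding $\lambda_0^{1/100}$. Then $K=\Theta(\log\lambda_0)$, and $K\to\infty$ with $n$. Let $L=\lfloor\ln n\rfloor$, take $M$ and $\xi$ from Lemma 2.4, and put $H=m^3L^2$.

We use Euclidean lengths, which changes $D_\lambda$ by a factor of at most $\sqrt2$. We measure them in units of $\lambda_0/m$ grid steps. The penalty is then $m$ in part (i) and at least $m$ in part (ii). Write $W$ for the matching distance and $D$ for the distance to be embedded. We must show that the distortion is $\Omega(L\sqrt K)$.

A *block* is an isometric copy of $[0,m]^2$ together with its sites. Blocks are indexed by pairs $(j,\ell)$, where $j\in[RM]$ and $1\le\ell\le L$. We call $\ell$ the *class* of the block.

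- In part (i), $R=H$, and block $(j,\ell)$ is the square translated by $(jm,\ell m)$.
- In part (ii), $R=1$. Block $(0,\ell)$ is centered at $((M+2\ell)m,0)$, and block $(j,\ell)$ is its rotation about the origin by $2\pi j/M$.

In both layouts the blocks have disjoint interiors. Let $J$ be the set of all sites of all blocks. All error terms will be measured against

$$Z=m|J|=RMLm^3 .$$

Mark one corner of each block. Give each site $2H$ *tokens*. Each token has two grid points of its own: an *on* position within $1/H$ of its site, and an *off* position within $1/H$ of the marked corner. There is room for this. Indeed $\lambda_0\ge(mL)^8$, so a disk of radius $1/H$ contains more than $8Hm^2$ grid points.

For $x\in\mathbb Z^J$, define the point set $P(x)$ by turning on the first $H+x(z)$ tokens of each site $z$, with this number truncated to $[0,2H]$. All other tokens are off. Each $P(x)$ has

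$$N=2H|J|\le n^{0.09+o(1)}$$

points. The layout has diameter at most $n^{0.05+o(1)}$ units, so after a fixed shift it lies in the grid $[n^2]^2$.

**Lemma 3.1.** *Let $x,x'\in\mathbb Z^J$.*

*(i) $W(P(x),P(x'))\le2m\|x-x'\|_1$.*

*(ii) If $\|x\|_\infty<H$ and $v$ is a pair move in some block, then $W(P(x),P(x+v))\le2$.*

*(iii) If $\|x\|_\infty,\|x'\|_\infty\le H$, then $W(P(x),P(x'))\ge\sum_{B}\|x_B-x'_B\|_*-4|J|$, where $B$ ranges over the blocks.*

Proof. For (i), switching a token moves it by at most $2m$. In (ii), one token turns on and a token of an adjacent site turns off. Matching their on positions, and matching their off positions, costs at most $1+4/H$.

For (iii), add the optimal test functions of all blocks. The sum is 1-Lipschitz, is bounded by $m/2$, and vanishes at the corners. Apply Lemma 2.1. Replacing each position by its site or corner causes a total error of at most $2N/H=4|J|$. □

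We can now define the random instance. Let $U=(U_1,\dots,U_L)$, where $U_\ell\in\mathbb C^S$ and all real and imaginary parts are independent standard Gaussians. Define $y(U)\in\mathbb R^J$ and $P_U$ by

$$y(U)_{(j,\ell)}=mL\cdot\operatorname{Re}\big(e^{2\pi ij\xi_\ell/M}U_\ell\big),\qquad P_U=P(\lfloor y(U)\rfloor).$$

Each block of $y(U)$ is $mL$ times a standard Gaussian vector. Call $U$ *tame* if $mL\,|U_\ell(z)|\le H-10$ for all $\ell$ and $z$. By Markov's inequality applied to $\sum|U_\ell(z)|^2$, this fails with probability at most $1/m$.

For $\theta\in\mathbb R^L$, let $\theta U=(e^{i\theta_\ell}U_\ell)_\ell$. The next two lemmas say that a few special changes of phase are nearly free, while a typical one is expensive.

**Lemma 3.2.** *If $h\in[M]$ and $\theta=2\pi h\xi/M$, then $D(P_U,P_{\theta U})=O(Z)$ for every $U$.*

Proof. Block $(j,\ell)$ of $y(\theta U)$ equals block $(j+h,\ell)$ of $y(U)$. In part (ii), a rotation therefore matches all points to within $2/H$.

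In part (i), translate by the grid vector nearest to $(hm,0)$. This matches all but at most $N/R$ points of each set to within $3/H$. The cost is at most $3N/H+2mN/R=O(Z)$. □

**Lemma 3.3.** *If $\theta$ is uniform in $[0,2\pi)^L$, then $\mathrm E\,D(P_U,P_{\theta U})=\Omega(ZL\sqrt K)$.*

Proof. We may assume that the penalty is $m$ and that all isometries are allowed, since this only decreases $D$.

Put $N_\ell=\sum_j\|y(\theta U)_{(j,\ell)}\|_*$. By Lemma 2.3, $N_\ell$ has mean at least $c_0Z\sqrt K$ and standard deviation at most $Z/2$. Call class $\ell$ *weak* if $N_\ell<c_0Z\sqrt K/2$. This has probability $O(1/K)$ by Chebyshev's inequality. So with probability at least $1/2$, $U$ is tame and at most $L/16$ classes are weak. Fix such $U$ and $\theta$.

For $t\in\{0,1\}^L$, let $Q_t=P_{(\theta+\pi t)U}$. Changing $t_\ell$ negates the blocks of class $\ell$ in the vector $y$. If $t$ and $t'$ differ in at least $L/8$ places, then Lemma 3.1(iii), with (2) to control the rounding, gives

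$$W(Q_t,Q_{t'})\ge\sum_{\ell:\,t_\ell\ne t'_\ell}2N_\ell-O(Z)\ge2\kappa,\qquad\text{where }\kappa=c_0ZL\sqrt K/40 .$$

For a fixed isometry $g$, the vectors $t$ with $W(gP_U,Q_t)<\kappa$ therefore lie in one Hamming ball of radius $L/8$. By (1), they form a fraction $O(n^{-9/32})$ of all $t$.

An isometry that carries the layout farther than $2m$ from itself has the maximum cost $2mN$, so it can be ignored. Every other isometry agrees on the layout, to within $1/H$, with a member of a fixed net. The group has three parameters, so the net can be taken of size

$$\big(n^{0.05+o(1)}H\big)^3\le n^{0.24+o(1)}.$$

Since $0.24<9/32$, the union bound gives $D(P_U,Q_t)\ge\kappa-N/H$ for a $1-o(1)$ fraction of all $t$. Finally, for uniform $t$, the pair $(U,\theta+\pi t)$ has the same law as $(U,\theta)$, with angles taken modulo $2\pi$. □

Now let $\Psi$ be an embedding of distortion $\Delta$. Let $U'$ be an independent copy of $U$. Let $U^{\ell,s}$ be obtained from $U$ by replacing $U_\ell$ with $U_\ell\cos s+U'_\ell\sin s$. The point of the next lemma is that no factor $\sqrt K$ appears in it. Smoothing of the kind it uses is familiar from discretization theorems [11], and the interpolation is due to Maurey and Pisier [18].

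**Lemma 3.4.** *There is a bounded smooth map $G$, defined on $(\mathbb C^S)^L$ and with values in $\ell_1$, such that*

*(i) $\|G(U)-\Psi P_U\|_1\le16\Delta Z$ for every $U$, and*

*(ii) $\mathrm E\|G(U)-G(U^{\ell,s})\|_1\le16\Delta Zs$ for every $\ell$ and every $s\ge0$.*

Proof. Write $F(x)=\Psi P(x)$, a bounded function. Let $\zeta$ have a smooth density supported in $[0,1]^J$. For each move $v$ of each block, let $t_v$ be uniform in $[0,1]$. Take all these variables independent, and define

$$\tilde F(y)=\mathrm E\,F\Big(\Big\lfloor y+\zeta+\sum_vt_vv\Big\rfloor\Big),\qquad G(U)=\tilde F(y(U)).$$

The argument of $F$ is within 7 of $y$ in every coordinate. So (i) follows from Lemma 3.1(i).

Fix a move $v$, and let $F_v$ be the same average with the term $t_vv$ omitted. Then $\tilde F(y)=\int_0^1F_v(y+tv)\,dt$, and so

$$\partial_v\tilde F(y)=F_v(y+v)-F_v(y).$$

This is an average of differences $F(x+v)-F(x)$ with $\|x-y\|_\infty\le7$. Take $y=y(U)$ and apply Lemma 3.1. For a pair move, the norm is at most $2\Delta$ if $U$ is tame and at most $4m\Delta$ otherwise. For the other moves it is at most $2m\Delta$. Thus, for each block $B$,

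$$\sum_{v\text{ in }B}\mathrm E\|\partial_v\tilde F(y(U))\|_1\le2m^2\cdot6\Delta+2m\cdot2m\Delta=16m^2\Delta. \tag{3}$$

For each $s$, the point $U^{\ell,s}$ has the law of $U$. Its velocity $-U_\ell\sin s+U'_\ell\cos s$ has the law of $U_\ell$ and is independent of $U^{\ell,s}$. Hence $\frac d{ds}y(U^{\ell,s})$ is supported on the $RM$ blocks of class $\ell$. On each such block $B$ it equals $mL\,g_B$, where $g_B$ is standard Gaussian and independent of $U^{\ell,s}$.

For each coordinate $\tilde F_q$ of $\tilde F$, Lemma 2.2 gives

$$\mathrm E_{g_B}|\langle\nabla_B\tilde F_q,g_B\rangle|\le\|\nabla_B\tilde F_q\|_2\le\sum_{v\text{ in }B}|\partial_v\tilde F_q|.$$

Sum over $q$ and $B$ and use (3). We obtain

$$\mathrm E\Big\|\frac d{ds}G(U^{\ell,s})\Big\|_1\le mL\cdot RM\cdot16m^2\Delta=16\Delta Z .$$

Integrating in $s$ proves (ii). □

We can now finish the proof of Theorem 1. Choose a bounded Hilbert-valued map $f$ with $\|f(U)-f(V)\|^2=\|G(U)-G(V)\|_1$.

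Decompose $f$ by its Hermite degrees $k=(k_1,\dots,k_L)$ in the $L$ classes. The maps $U\mapsto\theta U$ are orthogonal on each class, so they preserve this decomposition. After complexifying, we may therefore refine it into orthogonal components satisfying

$$f_{k,a}(\theta U)=e^{i\langle a,\theta\rangle}f_{k,a}(U),\qquad a\in\mathbb Z^L.$$

A polynomial of degree $k_\ell$ in the real and imaginary parts of $U_\ell$ has frequencies at most $k_\ell$ in $\theta_\ell$. So the weight $w_{k,a}=\mathrm E\|f_{k,a}\|^2$ vanishes unless $|a_\ell|\le k_\ell$ for all $\ell$. Mehler's formula and orthogonality give

$$\mathrm E\|G(U)-G(U^{\ell,s})\|_1=2\sum w_{k,a}(1-\cos^{k_\ell}s), \tag{4}$$

$$\mathrm E\|G(U)-G(\theta U)\|_1=2\sum w_{k,a}(1-\cos\langle a,\theta\rangle). \tag{5}$$

We bound the total weight of the frequencies $a\ne0$ in two parts.

First, average (5) over $\theta=2\pi h\xi/M$ with $h\in[M]$. By Lemmas 3.2 and 3.4(i), the frequencies with $\langle a,\xi\rangle\not\equiv0 \pmod M$ have total weight $O(\Delta Z)$.

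Second, for each integer $k\ge1$,

$$\int_0^1(1-\cos^ks)\,s^{-3/2}\,ds=\Omega(k^{1/4}).$$

To see this, restrict to $k^{-1/2}/2\le s\le k^{-1/2}$, where $\cos^ks\le e^{-1/8}$. Integrate (4) against $s^{-3/2}ds$ on $(0,1)$, apply Lemma 3.4(ii), and sum over $\ell$. This gives

$$\sum w_{k,a}\sum_\ell|a_\ell|^{1/4}\le\sum w_{k,a}\sum_\ell k_\ell^{1/4}=O(\Delta ZL).$$

By Lemma 2.4, the nonzero frequencies with $\langle a,\xi\rangle\equiv0 \pmod M$ also have total weight $O(\Delta Z)$.

Now average (5) over uniform $\theta$. By Lemmas 3.3 and 3.4(i),

$$\Omega(ZL\sqrt K)-32\Delta Z\le2\sum_{a\ne0}w_{k,a}=O(\Delta Z).$$

Therefore $\Delta=\Omega(L\sqrt K)$, which proves Theorem 1. □

## 4. THE LOWER BOUND IN HIGH DIMENSIONS

In this section we prove Theorem 2 by concatenating two of the code quotients of Khot and Naor [15]. Let $a=\lfloor\log n\rfloor$ and $\lambda=a$. Let $b=a$ in the cyclic case, and $b=\lfloor\log n/(2\log\log n)\rfloor$ in the integer case.

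Take codes $A\subset\mathbb F_2^a$ and $B\subset\mathbb F_2^b$ from Lemma 2.5, and fix $v\in\mathbb F_2^a$ at distance at least $a/8$ from $A$. Let $\beta_1,\dots,\beta_r$ be a basis of $B$, and write $w(k)=\sum k_i\beta_i\bmod2$. For $t\in\mathbb F_2^b$, write $t\otimes v=(t_1v,\dots,t_bv)$.

For $z=(z_1,\dots,z_b)\in(\mathbb F_2^a)^b$, define

$$P_z=\big\{(x,\operatorname{tag}(k,e_\ell))\ :\ k\in I,\ 1\le\ell\le b,\ x\in z_\ell+w(k)_\ell\,v+A\big\},$$

where $x$ is read as a 0/1 vector. The index set $I$ and the tags are as follows.

- In the cyclic case, $I=\mathbb F_2^r$. The tag is a linear map $\mathbb F_2^{r+b}\to\mathbb F_2^{O(a)}$ that sends nonzero vectors to vectors of weight at least $2a$. A random linear map has this property.
- In the integer case, $I=[T]^r$ with $T=ab^2$. The tag is multiplication by $2a$ on $\mathbb Z^{r+b}$.

The points with given $(k,\ell)$ form a *block* of class $\ell$. In both cases $P_z$ has $N=b|A||I|\le n$ points. Let $\Gamma$ be the subspace $A^b+\{w\otimes v:w\in B\}$.

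**Lemma 4.1.**

*(i) If $y$ is a unit vector, then $D_\lambda(P_z,P_{z+y})\le N/b$.*

*(ii) If $y\in\Gamma$, then $D_\lambda(P_z,P_{z+y})\le N/b$.*

*(iii) If $t$ has distance at least $b/8$ from $B\cup(B+\mathbf 1)$, then $D_\lambda(P_z,P_{z+t\otimes v})\ge Na/192$.*

Proof. In (i), each point of one class moves by 1.

For (ii), adding an element of $A^b$ does not change $P_z$. Adding $w(k_0)\otimes v$, with $k_0\in\{0,1\}^r$, shifts the index $k$ by $k_0$. In the cyclic case this is a translation. In the integer case it is a translation except on at most an $r/T$ fraction of each set, so the cost is at most $2aNr/T\le N/b$.

For (iii), fix a translation of $P_z$. Charge each translated point the smaller of $a$ and its distance to $P_{z+t\otimes v}$. The total charge is a lower bound on $W_\lambda$.

Distinct tags are at least $2a$ apart. So the tag part of the translation is at distance less than $a$ from at most one vector $\operatorname{tag}(k_0,e)$. If there is no such vector, every point is charged $a$. If $e\ne0$, then $e_\ell+e$ is a standard basis vector for at most two values of $\ell$, and all points of the other classes are charged $a$.

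Suppose therefore that $e=0$. Block $(k,\ell)$, which holds some coset $X$, can come closer than $a$ only to block $(k+k_0,\ell)$. If that block exists, it holds the coset $X+t'_\ell v$, where $t'=t+w(k_0)$. The vector $t'$ has at least $b/8$ zeros and at least $b/8$ ones. Let $\tau$ consist of the first $a$ coordinates of the translation.

In the cyclic case, each point of class $\ell$ is charged at least $\operatorname{dist}(\tau+t'_\ell v,A)$. We have $\operatorname{dist}(\tau,A)+\operatorname{dist}(\tau+v,A)\ge a/8$. So at least $N/8$ points are charged at least $a/16$ each.

In the integer case, let $\tau$ have $q$ nonzero coordinates, and consider a block with $t'_\ell=1$. Each of its points is charged at least $a/8-q$. Also, every coordinate is balanced on $X$, because $A^\perp$ contains no unit vector. A translated point thus has, on average, at least $q/2$ of its first $a$ coordinates outside $\{0,1\}$. The average charge in the block is at least $\max(a/8-q,\,q/2)\ge a/24$. Such blocks contain at least $N/8$ points. □

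Let $\Psi$ have distortion $\Delta$, and write $\|\Psi P_z-\Psi P_{z'}\|_1=\|f(z)-f(z')\|^2$ with $f$ Hilbert-valued. By Parseval's identity,

$$\psi(y):=\mathrm E_z\|\Psi P_z-\Psi P_{z+y}\|_1=4\sum_{\chi:\,\langle\chi,y\rangle=1}\|\hat f(\chi)\|^2 .$$

For $\chi=(\chi_1,\dots,\chi_b)$, put $\sigma(\chi)=(\langle\chi_\ell,v\rangle)_\ell\in\mathbb F_2^b$. Suppose that $\chi\in\Gamma^\perp$ and $\sigma(\chi)\ne0$. Then $\sigma(\chi)\in B^\perp$, so at least $\gamma b$ of the $\chi_\ell$ are nonzero. Each of these lies in $A^\perp$. Hence $\chi$ has weight $|\chi|\ge\gamma^2ab$.

Take uniformly random $t\in\mathbb F_2^b$, $y\in\Gamma$, and a uniformly random unit vector $e$. Then

$$\mathrm E\,\psi(t\otimes v)=2\sum_{\sigma(\chi)\ne0}\|\hat f(\chi)\|^2\le2\sum_{\chi\notin\Gamma^\perp}\|\hat f(\chi)\|^2+2\sum_\chi\frac{|\chi|}{\gamma^2ab}\|\hat f(\chi)\|^2=\mathrm E\,\psi(y)+\frac{\mathrm E\,\psi(e)}{2\gamma^2}.$$

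By Lemmas 2.5 and 4.1, the left side is $\Omega(Na)$ and the right side is $O(\Delta N/b)$. Thus $\Delta=\Omega(ab)$, which proves Theorem 2. □

## 5. EMBEDDING

In this section we prove Theorem 3. The tool is a way to sample from all probability measures at once, so that nearby measures give nearby samples. Coordinated sampling along a hierarchy goes back to Kleinberg and Tardos and to Charikar [6]. The version with exponential clocks is due to Li and Anantharam [16]. Charging by average distances within cells is an idea of Chen, Jayaram, Levi and Waingarten [7]. We bound those averages by an entropy argument.

**Lemma 5.1.** *Let $(Y,\rho)$ be a finite subset of $L_1$. There is a random map $s$ from probability measures on $Y$ to $Y$ such that $s(\mu)$ has law $\mu$ and, for every coupling $\pi$ of $\mu$ and $\nu$,*

$$\mathrm E\,\rho(s(\mu),s(\nu))\le8\sum_{x,y}\pi(x,y)\log\frac2{\pi(x,y)}\;\rho(x,y).$$

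Proof. Write $\rho$ as a nonnegative combination of cut metrics. Let each cut arrive according to an independent Poisson process whose rate is its coefficient. Let $V_t(x)$ be the set of points not separated from $x$ by time $t$. Put $t_j=2^{j+\tau}$ for $j\in\mathbb Z$, with $\tau$ uniform in $[0,1)$. The sets $V_{t_j}(x)$ are the *cells* of level $j$. They form a tree with root $Y$ that ends in singletons.

Give each cell $C$ at each level an independent standard exponential variable $E_C$. To find $s(\mu)$, descend from the root, always choosing the child that minimizes $E_C/\mu(C)$. A child $C$ of $V$ is chosen with probability $\mu(C)/\mu(V)$. So $s(\mu)$ has law $\mu$, even when we condition on the tree.

By moving the masses of $\pi$ one at a time, we may assume that $\nu=\mu+\varepsilon(\delta_y-\delta_x)$ with $x\ne y$. Let

$$\eta=\mu+\varepsilon\delta_y=\nu+\varepsilon\delta_x .$$

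Let $T$ be the time at which $x$ and $y$ are separated. Define a hybrid descent as follows. It chooses cells at levels with $t_j<T$ using $\nu$, which gives these cells the same masses as $\mu$. It chooses all later cells using $\eta$. Let $z$ be its endpoint. By symmetry, it suffices to show that

$$\mathrm E\,\rho(s(\nu),z)\le4\varepsilon\log(2/\varepsilon)\,\rho(x,y).$$

Let $\alpha(t)$ be the $\eta$-average of $\rho(x,\cdot)$ over $V_t(x)$, and condition on the tree. The descent for $\nu$ and the hybrid can first part at level $j$ only if $t_j\ge T$ and both are at $V=V_{t_{j-1}}(x)$. The hybrid then enters $V_{t_j}(x)$, and $\nu$ enters some other child $C$. For a given $C$, this has probability at most

$$\nu(V)\Big(\frac{\nu(C)}{\nu(V)}-\frac{\nu(C)}{\eta(V)}\Big)=\frac{\varepsilon\,\nu(C)}{\eta(V)}.$$

Given this event, $s(\nu)$ is distributed as $\nu$ conditioned on $C$, and $z$ as $\eta$ conditioned on $V_{t_j}(x)$. By the triangle inequality through $x$, level $j$ contributes at most $\varepsilon(\alpha(t_{j-1})+\alpha(t_j))$. Summing over $j$ and averaging over $\tau$ and the cuts gives

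$$\mathrm E\,\rho(s(\nu),z)\le\frac{2\varepsilon}{\ln2}\int_0^\infty\mathrm E\big[\alpha(t)1_{T\le2t}\big]\frac{dt}t. \tag{6}$$

A cut that removes a fraction $p$ of the $\eta$-mass of $V_t(x)$ lowers $\ln\eta(V_t(x))$ by at least $p$. The sum of these fractions over all cuts, weighted by their rates, is exactly $\alpha(t)$. Since $\varepsilon\le\eta(V_t(x))\le2$ at all times,

$$\int_0^\infty\mathrm E\,\alpha(t)\,dt\le\ln(2/\varepsilon). \tag{7}$$

For a cut $c$, let $\alpha_c$ be defined like $\alpha$, but with $\eta$ restricted to the side of $c$ containing $x$. Then (7) also holds for $\alpha_c$.

Bound $1_{T\le2t}$ by the number of arrivals in $(0,2t]$ that separate $x$ from $y$. The separating cuts have rates $r_c$ that sum to $\rho(x,y)$. Arrivals after time $t$ are independent of $\alpha(t)$. For earlier ones we use the Poisson identity $\mathrm E[Xg(X)]=\mathrm E[X]\,\mathrm E[g(X+1)]$. This gives

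$$\mathrm E\big[\alpha(t)1_{T\le2t}\big]\le t\rho(x,y)\,\mathrm E\,\alpha(t)+t\sum_cr_c\,\mathrm E\,\alpha_c(t).$$

Substitute this into (6) and apply (7). □

Note that $\mathrm E\,\rho(s(\mu),s(\nu))$ is an average of $L_1$ distances, and so is itself an $L_1$ distance. It is also the cost of a coupling of $\mu$ and $\nu$. The first application of the lemma handles noise and outliers.

**Lemma 5.2.** *On the sets of at most $n$ points from any finite subset of $L_1$, there is an $L_1$ metric $\rho_1$ with $W_\lambda/4\le\rho_1\le8\log(2n)\,W_\lambda$.*

Proof. Run the Poisson cuts of the ground space until time $1/\lambda$. Color each cell with a random bit, and give $*$ the color 0. Let $\rho_0$ be $2\lambda$ times the probability that two colors differ. Then

$$\rho_0(p,q)=\lambda\big(1-e^{-|p-q|/\lambda}\big),\qquad\rho_0(p,*)=\lambda .$$

So $\rho_0$ is an $L_1$ metric with $\bar\rho/4\le\rho_0\le\bar\rho$. Put $\rho_1(P,Q)=n\,\mathrm E\,\rho_0(s(\mu_P),s(\mu_Q))$, and apply Lemmas 2.1 and 5.1. □

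This covers the cyclic variant, since cycles embed isometrically into $L_1$. The second application chooses an alignment. Let $\nu_P$ be the law of the set $P-p$, where $p$ is uniform in $P$. Let $\nu_\emptyset$ be concentrated on $\emptyset$. Translating $P$ does not change $\nu_P$.

**Lemma 5.3.** *There is a coupling of $\nu_P$ and $\nu_Q$ whose nonzero masses are at least $1/n^2$ and whose $W_\lambda$-cost is at most $4D_\lambda(P,Q)$.*

Proof. The case of an empty set is immediate. Otherwise, assume that $|P|\ge|Q|$ and that the sets are optimally aligned, with matching $\mathcal M$ of cost $D$.

For each $(p,q)\in \mathcal M$, put mass $1/|P|$ on $(P-p,Q-q)$. Reusing $\mathcal M$ shows that $W_\lambda(P-p,Q-q)\le D+|\mathcal M||p-q|$. These pairs therefore cost at most $2D$ in total.

The remaining mass is $1-|\mathcal M|/|P|$. Couple it arbitrarily, in multiples of $1/(|P||Q|)$. Every pair costs at most $2\lambda|P|$, so this part costs at most $2\lambda(|P|-|\mathcal M|)\le2D$. □

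To prove Theorem 3(i), apply Lemma 5.1 to the finite collection of all sets $P-p$, together with $\emptyset$, under the metric $\rho_1$. Define

$$\rho_2(P,Q)=\mathrm E\,\rho_1(s(\nu_P),s(\nu_Q)).$$

The two samples are translates of $P$ and $Q$, so $\rho_2\ge D_\lambda/4$. By Lemmas 5.1–5.3,

$$\rho_2\le8\log(2n^2)\cdot8\log(2n)\cdot4D_\lambda .$$

This proves part (i). When $\lambda=1/2$, the metric $W_\lambda$ is already an $L_1$ metric and can replace $\rho_1$, which gives distortion $O(\log n)$. Together with Lemma 5.2, this shows that translation alone and noise alone each cost at most one logarithm.

For part (ii), we use Euclidean lengths, which costs a factor $\sqrt d$ in Lemma 5.2. We embed one representative of each congruence class.

Noncongruent sets are at distance at least $\delta=1/(2\sqrt d\,u)$. Indeed, an unmatched point costs at least $1/2$. A perfect matching must change some squared interpoint distance by at least 1, and hence that distance by at least $\delta$.

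Take a net of the orthogonal group $O(d)$ with mesh $\delta/(nu\sqrt d)$ in operator norm and with size $n^{O(1)}$. Let $\hat A$ be the net element nearest to $A$. Redefine $\nu_P$ as the law of $\hat A(P-p)$, where $A$ is Haar distributed, and define $\rho_2$ as before. The samples are congruent to $P$ and $Q$, so $\rho_2=\Omega(D^{\rm rig}_\lambda)$.

For the upper bound, let $A_0$ be the linear part of an optimal isometry from $P$ to $Q$. Use $AA_0$ for $P$ and $A$ for $Q$, and couple the points $p,q$ as in Lemma 5.3. Rounding to the net adds at most $2\delta$, so this coupling has $W_\lambda$-cost at most $6D^{\rm rig}_\lambda(P,Q)$.

The coupling has $n^{O(1)}$ atoms, and all distances are $n^{O(1)}$. For a large constant $C$, the atoms of mass below $n^{-C}$ therefore contribute at most $\delta$ to the bound of Lemma 5.1. The other atoms contribute $O(\log^2n)\,D^{\rm rig}_\lambda(P,Q)$. This proves Theorem 3. □

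## 6. CONCLUSIONS

Point sets under translation, with both noise and outliers, embed into $L_1$ with distortion $O(\log^2n)$ in every dimension. As a dimension-free bound this is optimal for cyclic translations, and optimal to within $O(\log\log n)$ for integer translations. Even in the plane, the cost of noise and invariance together exceeds the sum of their separate costs.

We have not closed the planar gap between $\log^{3/2}n$ and $\log^2n$, nor the $\log\log n$ gap in Theorem 2(ii). We have also not tried to match the near-linear running time or the target dimension of the embedding in [8]. Our lower bounds concern embeddings, and they do not exclude better approximations by other search structures.

## 7. REFERENCES

[1] P. K. Agarwal, H. Kaplan, G. Kipper, W. Mulzer, G. Rote, M. Sharir, and A. Xiao. Approximate minimum-weight matching with outliers under translation. arXiv:1810.10466, 2018.

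[2] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

[3] A. Andoni, P. Indyk, and R. Krauthgamer. Earth mover distance over high-dimensional spaces. In *Proc. SODA*, 2008.

[4] A. Bačkurs and P. Indyk. Better embeddings for planar earth-mover distance over sparse sets. In *Proc. SoCG*, 2014.

[5] K. Bringmann, F. Staals, K. Węgrzycki, and G. van Wordragen. Fine-grained complexity of earth mover's distance under translation. arXiv:2403.04356, 2024.

[6] M. Charikar. Similarity estimation techniques from rounding algorithms. In *Proc. STOC*, 2002.

[7] X. Chen, R. Jayaram, A. Levi, and E. Waingarten. New streaming algorithms for high dimensional EMD and MST. arXiv:2111.03528, 2021.

[8] M. Cho and D. M. Mount. Embedding and similarity search for point sets under translation. In *Proc. SoCG*, 2008.

[9] S. D. Cohen and L. J. Guibas. The earth mover's distance under transformation sets. In *Proc. ICCV*, 1999.

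[10] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[11] O. Giladi, A. Naor, and G. Schechtman. Bourgain's discretization theorem. *Ann. Fac. Sci. Toulouse Math.*, 21:817–837, 2012.

[12] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, and P. Uznański. Improved circular $k$-mismatch sketches. arXiv:2006.13673, 2020.

[13] P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *3rd Int'l Workshop on Statistical and Computational Theories of Vision*, 2003.

[14] R. Jayaram, E. Waingarten, and T. Zhang. Data-dependent LSH for the earth mover's distance. arXiv:2403.05041, 2024.

[15] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334:821–852, 2006.

[16] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

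[17] A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 37:804–826, 2007.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[19] A. S. Rahmathullah, Á. F. García-Fernández, and L. Svensson. Generalized optimal sub-pattern assignment metric. In *Proc. FUSION*, 2017.
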